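\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}

\title[A sharp regularity threshold]{A sharp regularity threshold for the approximation of deterministic mean field games with control on the acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The discrete time, finite state approximation of deterministic mean field games introduced by Gianatti and Silva is known to converge for Lipschitz dynamics. We determine how far this assumption can be relaxed when the agents control a chain of $q\geq2$ integrators in $\RR^r$ whose last component is transported by a drift with modulus of continuity $\omega$. The case $q=2$ is control on the acceleration. If the bound on the discrete controls tends to infinity, the convergence theorem remains true as soon as $\liminf_{s\downarrow0}\omega(s)/s^{1-1/q}=0$, although the state equation may have several solutions. For $r\geq2$ this condition is optimal. Given any modulus that violates it, we construct a divergence-free drift, H\"older continuous in time, such that no accumulation point of the discrete equilibria is an equilibrium, for any admissible choice of the discretization parameters. Finally, for $r\geq 2$ and at the critical exponent, no deterministic method that samples the drift at finitely many times can approximate the value function uniformly with respect to the drift.
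\end{abstract}

\maketitle

{\small
\noindent{\bf AMS-Subject Classification:} 91A16, 49N80, 49M25, 65M12.\\[0.5ex]
\noindent{\bf Keywords:} Deterministic mean field games, control on the acceleration, Lagrangian equilibrium, non-Lipschitz dynamics, convergence, Lavrentiev phenomenon.
}

\section{Introduction}

The theory of Mean Field Games (MFGs), initiated in \cite{HMC,LL}, models equilibria of differential games played by a continuum of small and identical agents. In the deterministic case with control-affine dynamics, the state $\gamma(t)\in\RR^d$ and the control $\alpha(t)\in\RR^r$ of an agent are related by
\begin{equation}\label{dyn}
\dot\gamma(t)=A(t,\gamma(t))+B(t,\gamma(t))\alpha(t).
\end{equation}
A {\it Lagrangian equilibrium} is a probability measure on paths that is concentrated on trajectories which are optimal for the cost determined by its own time marginals. The main example with $r<d$ is control on the acceleration, studied in \cite{AMMT,CM}.

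When the agents control their velocity, equilibria have been approximated by a semi-Lagrangian scheme in \cite{CS}, by a particle method under displacement monotonicity in \cite{MO}, and by entropy-regularized finite games in \cite{HS}. Gianatti and Silva \cite{GS} extended the last approach to \eqref{dyn}. In their scheme the $r$ directly controlled coordinates jump from node to node, and the other $d-r$ coordinates are interpolated. They proved in \cite[Theorem 5.1]{GS} that every accumulation point of the discrete equilibria is a Lagrangian equilibrium, provided that the data are Lipschitz with respect to the state. Costs with polynomial growth were then treated in \cite{GSZ}, still with a Lipschitz drift. The recent article \cite{GMS} allows for merely continuous costs and for state constraints, but concerns velocity control. We are not aware of convergence results for these schemes when the dynamics is not Lipschitz.

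Both the game and the scheme make sense for continuous $A$ and $B$. Without further structure, the admissible regularity is the one that ODE theory suggests, namely Osgood's condition (see Theorem~\ref{thm:conv}(iii) and Remark~\ref{rem:conv}(i)). In this work we show that a different threshold appears for control on the acceleration and, more generally, for {\it chains of order $q\geq2$}. By this we mean that $d=qr$, $\gamma=(\gamma_1,\dots,\gamma_q)$, and
\begin{equation}\label{chain}
\begin{gathered}
\dot\gamma_1=A_1(t,\gamma)+B_1(t,\gamma)\alpha,\qquad \dot\gamma_i=\gamma_{i-1}\quad(1<i<q),\\
\dot\gamma_q=\gamma_{q-1}+F(t,\gamma_q).
\end{gathered}
\end{equation}
For $q=2$, this describes agents with inertia who move in a current $F$. Let $\omega$ be a modulus of continuity of $F$ in space. Theorem~\ref{thm:conv} states that the conclusion of \cite[Theorem 5.1]{GS} holds whenever
\begin{equation}\label{crit}
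\liminf_{s\downarrow0}\frac{\omega(s)}{s^{1-1/q}}=0,
\end{equation}
provided that $B_1^{-1}$ is bounded and that the bound imposed on the discrete controls tends to infinity. The functions $A_1$, $B_1$, and the running cost need only be continuous in the state.

Our main result, Theorem~\ref{thm:fail}, shows that \eqref{crit} is also necessary when $r\geq2$. For every modulus that violates it, we construct a divergence-free drift with this modulus for which no accumulation point of the discrete equilibria is an equilibrium. The costs and the initial density can be taken smooth, and one drift works for all admissible sequences of discretization parameters. Thus, for control on the acceleration in the plane, every modulus $o(\sqrt s)$ is allowed, while $c\sqrt s$ is not allowed for any $c>0$. Theorem~\ref{thm:info} shows that the obstruction is not peculiar to this scheme. At the critical exponent, the value function can jump under arbitrarily small perturbations of the drift that vanish near any prescribed finite set of times. We do not settle whether \eqref{crit} is necessary for $r=1$.

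Several ingredients come from elsewhere. As in \cite{GMS}, the convergence proof works directly with trajectories and uses no comparison principle. Its key step is a high-gain feedback; the use of high gain against H\"older nonlinearities of triangular systems is known in observer theory \cite{BPA}. Alternating shear flows on a sequence of scales are a standard source of counterexamples for transport equations (see e.g. \cite{DEIJ}), and the gap that we obtain is akin to the effect of the Lavrentiev phenomenon on finite elements \cite{BK}. The new point is Lemma~\ref{lem:key}, which provides an instability that no cheap control can suppress, even one that knows the perturbation in advance. The closest threshold that we know concerns \eqref{chain} with white noise in place of the control. There, weak uniqueness holds above the smaller exponent $(2q-3)/(2q-1)$ and can fail below it \cite{CdRM}.

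Section~\ref{sec:prelim} contains our assumptions and recalls the scheme. The convergence result is proved in Section~\ref{sec:conv}, and the counterexamples are constructed in Section~\ref{sec:fail}. A compactness lemma is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the maximum norm and for the induced matrix norm, and $\|\cdot\|_p$ for the $L^p$ norm in time. For a metric space $E$, the set $\cP_1(E)$ of probability measures with finite first moment carries the $1$-Wasserstein distance. We set $\Gamma=C([0,T];\RR^d)$ and $e_t(\gamma)=\gamma(t)$, and $\sharp$ denotes the push-forward. A {\it modulus} is a continuous nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We say that $F$ {\it has modulus} $\omega$ if $|F(t,z)-F(t,z')|\leq\omega(|z-z'|)$ for all $t,z,z'$. The letter $C$ denotes constants that do not depend on the discretization parameters.

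\subsection{Assumptions and Lagrangian MFG equilibria}
Let $p\in(1,\infty)$.
\begin{itemize}
\item[{\bf(H1)}] The function $\ell\colon[0,T]\times\RR^r\times\RR^d\times\cP_1(\RR^d)\to\RR$ is continuous, convex in its second argument, and, for some positive constants,
\[
\ul{\ell}\,|a|^p-C_\ell\leq\ell(t,a,x,\mu)\leq\overline{\ell}\,|a|^p+C_\ell .
\]
\item[{\bf(H2)}] The function $g\colon\RR^d\times\cP_1(\RR^d)\to\RR$ is continuous, bounded from below, and Lipschitz in $x$, uniformly in $\mu$.
\item[{\bf(H3)}] The functions $A$ and $B$ are continuous, $|A(t,x)|\leq C(1+|x|)$, and $B$ is bounded. Denoting by $A_1$ and $B_1$ their first $r$ rows, $B_1$ is invertible and $B_1^{-1}$ is bounded.
\item[{\bf(H4)}] The initial distribution $m_0$ has compact support.
\end{itemize}
Compared with \cite{GS}, we have dropped the Lipschitz conditions on $\ell$, $A$, and $B$, as well as the differentiability of $\ell$. We have added the global bound on $B_1^{-1}$, because the reachable nodes will not stay in a fixed compact set.

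A pair $(\gamma,\alpha)\in W^{1,p}([t,T];\RR^d)\times L^p([t,T];\RR^r)$ is {\it admissible from} $(t,x)$ if it solves \eqref{dyn} and $\gamma(t)=x$. Given $m\in C([0,T];\cP_1(\RR^d))$, its cost is
\[
\cJ_t(\gamma,\alpha)=\int_t^T\ell(s,\alpha(s),\gamma(s),m(s))\dd s+g(\gamma(T),m(T)).
\]
The value function $v(t,x)$ is the infimum of $\cJ_t$ over these pairs. It is finite by Peano's theorem. As in \cite{GS}, an {\it equilibrium} is a solution to the following problem.

\begin{problem}\label{pb}
Find $\xi\in\cP_1(\Gamma)$, with $e_0\sharp\xi=m_0$, such that for $\xi$-a.e. $\gamma$ there is a control $\alpha$ for which $(\gamma,\alpha)$ is admissible and $\cJ_0(\gamma,\alpha)=v(0,\gamma(0))$, where $m(t)=e_t\sharp\xi$.
\end{problem}

\subsection{Discretization of the MFG problem}
The scheme of \cite{GS} depends on a time step $\Delta t=T/N$, a space step $\Delta x>0$, an entropy parameter $\eps>0$, and a control bound $\widehat C>0$. Set $t_k=k\Delta t$, $h=\Delta x/\Delta t$, $\cG=\Delta x\,\ZZ^d$, and
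\[
\Phi_k(x,a)=x+\Delta t\,[A(t_k,x)+B(t_k,x)a].
\]
For $x\in\cG$, let $\cA_k(x)$ be the finite set of controls $a$ such that $|a|\leq\widehat C$ and the first $r$ coordinates of $\Phi_k(x,a)$ belong to $\Delta x\,\ZZ$. Let $(\beta_{x'})_{x'\in\cG}$ be the multilinear nodal basis. Given probability measures $M_0,\dots,M_N$ with finite support, set $V_N=g(\cdot,M_N)$ and
\begin{equation}\label{scheme}
\begin{split}
V_k(x)=\min_{\mathsf p}\sum_{a\in\cA_k(x)}\mathsf p(a)\Big[&\Delta t\,\ell(t_k,a,x,M_k)+\eps\log\mathsf p(a)\\
&+\sum_{x'\in\cG}\beta_{x'}(\Phi_k(x,a))V_{k+1}(x')\Big],
\end{split}
\end{equation}
where $\mathsf p$ ranges over the probability measures on $\cA_k(x)$.

A {\it policy} assigns such a measure to every $(k,x)$. It generates a Markov chain in which $a_k$ is drawn from $\cA_k(X_k)$, and then $X_{k+1}=x'$ with probability $\beta_{x'}(\Phi_k(X_k,a_k))$. Let $M_0$ be the image of $m_0$ under rounding to a nearest node. The family $(M_k)$ is a {\it discrete equilibrium} if the chain with initial law $M_0$, driven by the minimizers in \eqref{scheme}, has marginals $M_k$. Only finitely many nodes can be reached, and a discrete equilibrium exists by Brouwer's theorem, as in \cite[Proposition 4.1]{GS}.

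A sequence of parameters is called {\it admissible} if
\begin{equation}\label{param}
N_n\to\infty,\qquad h_n\to0,\qquad\inf_n\widehat C_n>0,\qquad\eps_nN_n\log\big(2+\widehat C_n/h_n\big)\to0 .
\end{equation}
The conditions of \cite[Theorem 5.1]{GS} imply \eqref{param} if $\widehat C_n$ is constant, as it is there, and also if $1\leq\widehat C_n\leq N_n$. We always take $n$ large and choose any discrete equilibrium for the $n$-th set of parameters. We denote by $V^n$ its value function and by $\xi^n\in\cP_1(\Gamma)$ the law of the piecewise affine interpolation of its chain, and we set $M^n(t)=e_t\sharp\xi^n$.

Let us record some elementary facts. A {\it discrete path} $(X,a)$ from $(t_k,x)$ is a realization of the chain started at this node under some policy, with $X$ interpolated affinely and $a(t)=a_j$ on $[t_j,t_{j+1})$. Writing $\ul t$ for the largest grid time not exceeding $t$, its cost is
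\[
\cJ^n(X,a)=\int_{t_k}^T\ell(\ul t,a(t),X(\ul t),M^n(\ul t))\dd t+g(X(T),M^n(T)).
\]
By {\bf(H3)}, the set $\cA_k(x)$ has at most $(1+C\widehat C/h)^r$ elements, and
\begin{equation}\label{dense}
\operatorname{dist}(a,\cA_k(x))\leq Ch\quad\text{whenever }|a|\leq\widehat C-Ch .
\end{equation}
Hence, by \eqref{param}, the accumulated entropy terms lie in $[-\eta_n,0]$ for some $\eta_n\to0$. For chains started at $(t_k,x)$, dynamic programming gives
\begin{equation}\label{dp}
\begin{aligned}
&V^n_k(x)\leq\EE\,\cJ^n&&\text{for every policy},\\
&\EE\,\cJ^n\leq V^n_k(x)+\eta_n&&\text{for the optimal policy}.
\end{aligned}
\end{equation}

The vectors $X_{j+1}-\Phi_j(X_j,a_j)$ are martingale differences of norm at most $\Delta x$, and their first $r$ coordinates vanish. By Gr\"onwall's lemma, every discrete path satisfies
\begin{equation}\label{gron}
\|X\|_\infty\leq C(1+|x|+\|a\|_1),\qquad\|\dot X\|_p\leq C(1+|x|+\|a\|_p).
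\end{equation}
We call a discrete path {\it quiet} if, for all $t\in[t_k,T]$,
\begin{equation}\label{quiet}
\Big|X(t)-x-\int_{t_k}^t\big[A(\ul s,X(\ul s))+B(\ul s,X(\ul s))a(s)\big]\dd s\Big|\leq\sqrt{\Delta t}.
\end{equation}
Kolmogorov's maximal inequality, applied to each coordinate, shows that under every policy
\begin{equation}\label{kolm}
\PP\big((X,a)\text{ is not quiet}\big)\leq dN\Delta x^2/\Delta t=dTh^2 .
\end{equation}

\section{Convergence of the scheme for non-Lipschitz dynamics}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Assume {\bf(H1)}--{\bf(H4)} and one of the following conditions:
\begin{enumerate}[{\rm(i)}]
\item the dynamics is a chain \eqref{chain} of order $q\geq2$, and $F$ has a modulus satisfying \eqref{crit};
\item $r=d$;
\item $A$ and $B$ have a modulus $\omega$ with $\int_0^\sigma\dd s/\omega(s)=\infty$ for all $\sigma>0$.
\end{enumerate}
Consider an admissible sequence of parameters with $\widehat C_n\to\infty$. Then $(\xi^n)$ is relatively compact in $\cP_1(\Gamma)$, and every accumulation point $\xi$ solves Problem~\ref{pb}. Along a subsequence converging to $\xi$, the flows $M^n$ converge to $m(t)=e_t\sharp\xi$ in $C([0,T];\cP_1(\RR^d))$ and, for every compact set $K\subset\RR^d$,
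\begin{equation}\label{valconv}
\sup\big\{|V^n_k(x)-v(t_k,x)|\ \big|\ 0\leq k\leq N_n,\ x\in\cG^n\cap K\big\}\to0,
\end{equation}
where $v$ is the value function associated with $m$.
\end{theorem}

\begin{remark}\label{rem:conv}
{\rm(i)} For general dynamics, Osgood's condition cannot be weakened among concave moduli. Let $\omega$ be concave with $\int_0^1\dd s/\omega(s)<\infty$, and take $\dot\gamma_1=\alpha$, $\dot\gamma_2=\omega(|\gamma_2|)$, $\ell=a^2$, $g=-\arctan x_2$, and $m_0=\delta_0$. The scheme keeps the second coordinate equal to zero, whereas at equilibrium it follows the maximal solution, which is positive for $t>0$.

{\rm(ii)} In case {\rm(i)}, the proof below is unchanged if the $n$-th scheme uses a continuous drift $F_n$, where $(F_n)$ is uniformly bounded and converges to $F$ locally uniformly. Thus the conclusion is stable under small errors in the drift. This should be compared with Theorem~\ref{thm:info}.
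\end{remark}

\subsection{Proof of Theorem~\ref{thm:conv}}
We need two lemmas. The first one uses only {\bf(H1)}--{\bf(H3)} and is proved in the Appendix. Before its starting time, a path is extended by a constant and its control by zero.

\begin{lemma}\label{lem:comp}
Suppose that $M^n\to m$ in $C([0,T];\cP_1(\RR^d))$. Let $(X^n,a^n)$ be quiet paths from nodes $(t^n,x^n)\to(t,x)$, with $\sup_n\|a^n\|_p<\infty$. Then, along a subsequence, $X^n\to\gamma$ uniformly and $a^n\to\alpha$ weakly in $L^p$, where $(\gamma,\alpha)$ is admissible from $(t,x)$ and $\cJ_t(\gamma,\alpha)\leq\liminf_n\cJ^n(X^n,a^n)$.
\end{lemma}

The second lemma says that every admissible pair can be enforced, up to a small error, by a feedback.

\begin{lemma}\label{lem:track}
Assume {\bf(H3)} and one of the conditions {\rm(i)}--{\rm(iii)}. Let $(\gamma,\alpha)$ be admissible from $(t,x)$ and let $\delta>0$. Then there is a bounded continuous function $\mathsf a\colon[0,T]\times\RR^d\to\RR^r$ such that every solution to
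\begin{equation}\label{closed}
\dot z=A(s,z)+B(s,z)\mathsf a(s,z)\quad\text{on }[t,T],\qquad z(t)=x,
\end{equation}
satisfies $\|z-\gamma\|_\infty+\|\mathsf a(\cdot,z)-\alpha\|_p\leq\delta$.
\end{lemma}

\begin{proof}
We may assume that $t<T$.

(i) Let $H$ be the matrix of the linear system
\[
\dot u_1=-\sum_{i=1}^q\binom qi u_i,\qquad\dot u_i=u_{i-1}\quad(1<i\leq q)
\]
in $(\RR^r)^q$. Its only eigenvalue is $-1$, so $C_H=\int_0^\infty|e^{sH}|\dd s$ is finite. Given $\vartheta\in(0,1)$, use \eqref{crit} to choose $\sigma\in(0,\vartheta)$ with $\omega(\sigma)\leq\vartheta\sigma^{1-1/q}$, and set $\lambda=4C_H\vartheta\sigma^{-1/q}$.

For a continuous control $\bar\alpha$, define $\bar\gamma$ by $\bar\gamma(t)=x$ and
\[
\dot{\bar\gamma}_1=A_1(s,\gamma)+B_1(s,\gamma)\bar\alpha,\qquad\dot{\bar\gamma}_i=\bar\gamma_{i-1}\quad(1<i<q),\qquad\bar\gamma_q=\gamma_q .
\]
Take $\bar\alpha$ so close to $\alpha$ that $\|\bar\alpha-\alpha\|_p+\|\bar\gamma-\gamma\|_\infty\leq\vartheta\sigma^{1-1/q}$. Put $u_i=\lambda^{i-q}(z_i-\bar\gamma_i(s))$. On the compact set $\{(s,z)\mid s\in[t,T],\ |u|\leq\sigma\}$, define $\mathsf a$ by
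\[
A_1(s,z)+B_1(s,z)\mathsf a(s,z)=\dot{\bar\gamma}_1(s)-\lambda^q\sum_{i=1}^q\binom qi u_i,
\]
and extend it to a bounded continuous function.

Let $z$ solve \eqref{closed}. Then $u(t)=0$ and, as long as $|u|\leq\sigma$,
\[
\dot u=\lambda Hu+(0,\dots,0,b),\qquad b=\bar\gamma_{q-1}-\gamma_{q-1}+F(s,z_q)-F(s,\gamma_q),
\]
with $|b|\leq2\vartheta\sigma^{1-1/q}$. Duhamel's formula gives $|u|\leq2C_H\vartheta\sigma^{1-1/q}/\lambda=\sigma/2$, so this bound holds on the whole of $[t,T]$. Consequently,
\[
|z_i-\bar\gamma_i|\leq\lambda^{q-i}\sigma\leq C\sigma^{i/q}\quad\text{and}\quad\lambda^q|u|\leq(4C_H\vartheta)^q .
\]
Thus $\|z-\gamma\|_\infty\leq C\vartheta^{1/q}$, and
\[
B_1(s,z)(\mathsf a-\bar\alpha)=A_1(s,\gamma)-A_1(s,z)+[B_1(s,\gamma)-B_1(s,z)]\bar\alpha+O(\vartheta^q).
\]
The right-hand side tends to zero in $L^p$ as $\vartheta\to0$, uniformly with respect to the solution $z$. The result follows.

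(ii) Define $\bar\gamma=\bar\gamma_1$ as above, and define $\mathsf a$ by $A+B\mathsf a=\dot{\bar\gamma}$ on $\{|z-\bar\gamma(s)|\leq1\}$. The only solution to \eqref{closed} is $\bar\gamma$, and we conclude in the same way by letting $\bar\alpha\to\alpha$.

(iii) Take $\mathsf a(s,z)=\bar\alpha(s)$, with $\bar\alpha$ continuous. As $\bar\alpha\to\alpha$ in $L^p$, the solutions to \eqref{closed} stay bounded in $W^{1,p}$, and their uniform limits solve \eqref{dyn} with control $\alpha$. By Osgood's uniqueness criterion, all these limits are equal to $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
{\it Step 1: compactness.} By \eqref{dense}, there is a policy with $|a_k|\leq Ch_n$. Hence \eqref{dp} and \eqref{gron} give $V_0^n\leq C+g(0,M^n(T))$ on the support of $M^n(0)$. On the other hand, every path starting in this support satisfies
\[
\cJ^n(X,a)\geq\ul\ell\,\|a\|_p^p-C(1+\|a\|_1)+g(0,M^n(T)).
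\]
By \eqref{dp} and Young's inequality, $\EE\|a\|_p^p\leq C$ at equilibrium, and so $\int\|X\|_{W^{1,p}}^p\dd\xi^n\leq C$. Since $p>1$, the sequence $(\xi^n)$ is tight and has uniformly integrable first moments. It is therefore relatively compact in $\cP_1(\Gamma)$ \cite[Proposition 7.1.5]{AGS}. We pass to a subsequence converging to $\xi$. The maps $e_t$ are $1$-Lipschitz, so $M^n\to m$ uniformly, and $m(0)=m_0$.

{\it Step 2: convergence of the values.} Consider nodes $(t_{k_n},x^n)\to(t,x)$. Applying Lemma~\ref{lem:comp} to a cheapest quiet path from each node, we see that all quiet paths from these nodes cost at least $v(t,x)-o(1)$. The costs are uniformly bounded from below, so \eqref{dp} and \eqref{kolm} yield $\liminf_nV^n_{k_n}(x^n)\geq v(t,x)$.

Conversely, fix an admissible pair $(\gamma,\alpha)$ from $(t,x)$ and $\delta>0$, and let $\mathsf a$ be given by Lemma~\ref{lem:track}. Since $\widehat C_n\to\infty$, \eqref{dense} provides a policy with $|a_k-\mathsf a(t_k,X_k)|\leq Ch_n$. Its paths and their costs are uniformly bounded. By Lemma~\ref{lem:comp}, any sequence of its quiet paths has a subsequence that converges uniformly to some $z$. The controls then converge boundedly to $\mathsf a(\cdot,z)$ on $(t,T)$, so $z$ solves \eqref{closed} and the costs converge to $\cJ_t(z,\mathsf a(\cdot,z))$. By \eqref{dp} and \eqref{kolm},
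\[
\limsup_nV^n_{k_n}(x^n)\leq\sup\{\cJ_t(z,\mathsf a(\cdot,z))\mid z\text{ solves \eqref{closed}}\}.
\]
By {\bf(H1)} and {\bf(H2)}, $\cJ_t$ is continuous on $C([t,T];\RR^d)\times L^p$. Letting $\delta\to0$ and minimizing over $(\gamma,\alpha)$, we obtain $V^n_{k_n}(x^n)\to v(t,x)$. This holds along every subsequence, and every point is a limit of nodes. It follows that $v$ is continuous and that \eqref{valconv} holds.

{\it Step 3: the limit is an equilibrium.} By Skorokhod's theorem, there are random paths $X^n\to X$ a.s., with laws $\xi^n$ and $\xi$. The control $a^n$ is determined by $X^n$, because $B_1$ is invertible. Pass to a subsequence with $\sum_nh_n^2<\infty$. By \eqref{kolm} and the Borel--Cantelli lemma, a.s. $(X^n,a^n)$ is quiet for all large $n$. Fatou's lemma, \eqref{dp}, and \eqref{valconv} give
\[
\EE\liminf_n\cJ^n(X^n,a^n)\leq\EE\,v(0,X(0))<\infty .
\]
By Lemma~\ref{lem:comp}, a.s. there is $\alpha$ such that $(X,\alpha)$ is admissible and
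\[
v(0,X(0))\leq\cJ_0(X,\alpha)\leq\liminf_n\cJ^n(X^n,a^n).
\]
Therefore both inequalities are equalities a.s.
\end{proof}

\section{Failure of convergence at the critical exponent}\label{sec:fail}

Throughout this section $q\geq2$, $r\geq2$, $T=1$, the dynamics is \eqref{chain} with $A_1=0$ and $B_1$ the identity, and
\begin{equation}\label{cost}
\ell(t,a,x,\mu)=\langle a,a\rangle+f(t,x,\mu).
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{thm:fail}
Let $\omega$ be a modulus with $\liminf_{s\downarrow0}\omega(s)/s^{1-1/q}>0$. There exist $\kappa,\rho_0>0$, a closed half-space $Z\subset\RR^d$, a smooth and Lipschitz terminal cost $g\colon\RR^d\to[0,\kappa]$, and a bounded, H\"older continuous, divergence-free drift $F$ with modulus $\omega$, such that the following hold for every continuous $f$ with values in $[0,\kappa/4]$, every $m_0$ supported in $\{|x|\leq\rho_0\}$, and every admissible sequence of parameters.
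\begin{enumerate}[{\rm(i)}]
\item For every flow $m$ and $|x|\leq\rho_0$ we have $v(0,x)\leq\kappa/2$, whereas
\[
\liminf_{n\to\infty}\ \min\{V_0^n(x)\mid x\in\cG^n,\ |x|\leq\rho_0\}\geq\kappa .
\]
\item Every solution $\xi$ to Problem~\ref{pb} satisfies $e_1\sharp\xi(Z)=0$, whereas
\[
\liminf_{n\to\infty}M^n(1)(Z)\geq3/4 .
\]
\end{enumerate}
In particular, no accumulation point of $(\xi^n)$ solves Problem~\ref{pb}.
\end{theorem}

In the next result, $v_F$ denotes the value function associated with the drift $F$.

\begin{theorem}\label{thm:info}
Let $f=0$. There exist $\kappa,\rho_0>0$, a smooth and Lipschitz $g\colon\RR^d\to[0,\kappa]$, and a bounded divergence-free drift $G\in C^{1-1/q}([0,1]\times\RR^r;\RR^r)$ with the following property. For every finite set $D\subset[0,1]$, there are Lipschitz functions $b\colon[0,1]\to\RR^r$, vanishing near $D$ and of arbitrarily small $C^{1-1/q}$ norm, such that
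\[
v_G(0,x)\leq\kappa/4\quad\text{and}\quad v_{G+b}(0,x)\geq\kappa\qquad\text{for all }|x|\leq\rho_0 .
\]
\end{theorem}

\begin{remark}
{\rm(i)} Consider a deterministic method that reads the drift at finitely many times, possibly chosen adaptively, and let $D$ be the set of times that it uses for $G$. It returns the same answer for $G$ and for $G+b$. Hence its error on $v(0,0)$ is at least $3\kappa/8$ for one of these drifts.

{\rm(ii)} The data of Theorem~\ref{thm:fail} satisfy {\bf(H1)}--{\bf(H4)}. Accumulation points of $(\xi^n)$ exist, since Step 1 above uses only these assumptions and \eqref{param}. One can take $f=0$, or a small multiple of the monotone Gaussian couplings of \cite[Section 6]{GS}.

{\rm(iii)} The drift in Theorem~\ref{thm:fail} has a small H\"older exponent in time. We use this roughness to handle all sequences of parameters with one drift. It is not needed in Theorem~\ref{thm:info}, and by Theorem~\ref{thm:conv} it is harmless under \eqref{crit}.
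\end{remark}

We give the proofs for $r=2$. For $r>2$, one completes the drifts by zeros and applies the same arguments to the first two coordinates of each block. The two coordinates of the last block are denoted by $y$ and $c$.

\subsection{A multiscale shear flow}
Let $R\geq48$ be a multiple of $4$, to be fixed in Lemma~\ref{lem:key}, and set $\tau_j=R^{-j}$. A {\it $j$-window} is an interval $[k\tau_j,(k+1)\tau_j]$, with $k\in\ZZ$, such that $k$ is even and both $\lfloor k/R\rfloor$ and $\lfloor k/R^2\rfloor$ are odd. We will use two properties.
\begin{itemize}
\item[{\bf(W1)}] Among any $2R^2$ consecutive intervals $[k\tau_j,(k+1)\tau_j]$, exactly $R^2/4$ are $j$-windows.
\item[{\bf(W2)}] If $|i-j|\in\{1,2\}$, then $i$-windows and $j$-windows have disjoint interiors.
\end{itemize}
The first one follows by counting over a period. For the second one, notice that inside a $j$-window $\lfloor t/\tau_j\rfloor$ is even, while $\lfloor t/\tau_{j-1}\rfloor$ and $\lfloor t/\tau_{j-2}\rfloor$ are odd.

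Fix a Lipschitz function $\chi\colon\RR\to[0,1]$ that vanishes outside $(0,1/3)$ and equals $1$ on $[1/9,2/9]$. On each $0$-window $[k,k+1]$, define
\[
P(k+s)=\chi(s)+\chi(s-2/3),\qquad S(k+s)=\chi(s-1/3),
\]
and let $P=S=0$ elsewhere. Set
\[
\phi(u)=\min\{(|u|-1/R)_+,1\},\qquad\pi_j(t)=R^{q+1}\tau_j^{q-1}P(t/\tau_j).
\]
We define $G=0$ for $t\leq1/2$ and, for $t\geq1/2$,
\begin{equation}\label{G}
G(t,y,c)=\sum_{j\geq3}\Big(\tau_j^{q-1}S(t/\tau_j)\,\phi(c/\tau_j^q),\ \ \pi_j(t)\,\phi(y/\tau_j^q)\Big).
\end{equation}
The $j$-th term vanishes at $t=1/2$, is bounded by $C\tau_j^{q-1}$, and is $C/\tau_j$-Lipschitz in $(t,y,c)$. Since $\sum_j\min\{\tau_j^{q-1},s/\tau_j\}\leq Cs^{1-1/q}$, the field $G$ is bounded and belongs to $C^{1-1/q}([0,1]\times\RR^2;\RR^2)$. It is divergence-free, its components are nonnegative, and $G(t,0,0)=0$.

The idea of the construction is the following. In the middle third of a window, a deviation of $c$ from zero moves $y$. In the other two thirds, a deviation of $y$ pushes $c$ by a much larger amount. A cheap control can cancel the average of this push but not its fluctuations, and the fluctuations activate the coarser scales. The next lemma makes this precise for the perturbation $(0,\pi_J)$, which tends to zero as $J\to\infty$. Given $t_0$, we write
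\[
I_j=[t_0-3R^2\tau_j,\ t_0+3R^2\tau_j].
\]

\begin{lemma}\label{lem:key}
There exist $R$ and $\theta\in(0,1)$, depending only on $q$, with the following property. Let $J\geq3$, suppose that $I_3\subset[1/2,1]$, and let $w\colon\RR\to\RR^2$ be a polynomial of degree at most $q-2$ with $|w|\leq\theta$ on $I_3$. Let $z=(y,c)\colon I_3\to\RR^2$ be continuous and satisfy
\begin{equation}\label{pert}
\begin{gathered}
z(t)=z(t_0)+\int_{t_0}^t\big[w(s)+G(s,z(s))+(0,\pi_J(s))\big]\dd s+E(t),\\
|E(t)|\leq\theta\big(|t-t_0|^q+\tau_J^q\big).
\end{gathered}
\end{equation}
Then $\max_{I_3}|c|>\theta$.
\end{lemma}

\begin{proof}
We use the inequalities of Remez and Markov (see \cite[Section 5.1]{BE}) in the following form. If $Y$ is a real polynomial of degree less than $q$, $I$ is a compact interval, and $\Omega\subset I$ has measure at least $|I|/24$, then
\begin{equation}\label{remez}
\sup_I|Y|+|I|\sup_I|Y'|\leq C\sup_\Omega|Y| .
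\end{equation}
In this proof, the constants $C$ depend only on $q$, and not on the parameters $\delta$, $R$, and $\theta$. We choose first $\delta\in(0,1/200)$ small, then $R\geq1/\delta$ large, and finally $\theta$ such that
\[
8\theta\leq\delta R^{q+3}\tau_3^q\quad\text{and}\quad\theta\big((3R^2)^q+1\big)\leq\delta .
\]
In particular, $|E|\leq\delta\tau_j^q$ on $I_j$ for $3\leq j\leq J$.

Suppose that $|c|\leq\theta$ on $I_3$. Let $w^c$ be the second component of $w$, and let $Q(t)\geq0$ be the second component of $G(t,z(t))+(0,\pi_J(t))$. We claim that
\begin{equation}\label{ind}
\max_{I_j}|c|+\int_{I_j}Q\leq\delta R^{q+3}\tau_j^q\qquad\text{for }3\leq j\leq J .
\end{equation}
This is impossible for $j=J$. Indeed, by {\bf(W1)}, $I_J$ contains at least $R^2/2$ $J$-windows, and the integral of $\pi_J$ over each of them is at least $\frac29R^{q+1}\tau_J^q$. Hence $\int_{I_J}Q\geq\frac19R^{q+3}\tau_J^q$. It therefore suffices to prove the claim.

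For $j=3$, the second component of \eqref{pert} gives $\int_{I_3}Q\leq2\theta+\theta+4\theta$, and \eqref{ind} follows. Assume that \eqref{ind} holds for some $j<J$.

{\it Step 1: good windows.} Call a $j$-window $W\subset I_j$ {\it good} if
\[
\int_WQ\leq8\delta R^{q+1}\tau_j^q .
\]
By \eqref{ind}, at most $R^2/8$ of the $j$-windows in $I_j$ are not good. Each component of $I_j\setminus I_{j+1}$ has length $3R(R-1)\tau_j\geq(2R^2+2)\tau_j$. By {\bf(W1)}, it contains at least $R^2/8$ good windows.

{\it Step 2: the other scales in a good window.} Fix a good window. Translate it and measure time in units of $\tau_j$, so that it becomes $[0,1]$. Measure $y$, $c$, $E$ in units of $\tau_j^q$, and $w$, $G$, $\pi_J$, $Q$ in units of $\tau_j^{q-1}$. Then $|E|\leq\delta$, $|c|\leq\delta R^{q+3}$, and the $j$-th term of \eqref{G} is $(S\phi(c),R^{q+1}P\phi(y))$. The components of the $i$-th term are at most
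\[
R^{(j-i)(q-1)}\phi\big(R^{(i-j)q}c\big)\quad\text{and}\quad R^{q+1}R^{(j-i)(q-1)}\phi\big(R^{(i-j)q}y\big).
\]
Using that $q\geq2$, we obtain the following.
\begin{itemize}
\item The terms with $|i-j|\in\{1,2\}$ vanish, by {\bf(W2)}.
\item If $i\leq j-3$, the first component vanishes, because $R^{-3q}|c|\leq R^{3-2q}\leq1/R$. The second component vanishes wherever $|y|\leq1$.
\item The terms with $i\geq j+3$ add up to at most $2R^{-3}\leq\delta$ in the first component, and to at most $2R^{4-2q}\leq2$ in the second one.
\item The function $\pi_J$ vanishes if $J\leq j+2$, and is at most $1$ otherwise.
\end{itemize}

{\it Step 3: estimates in a good window.} By \eqref{pert} and Step 2, there is a polynomial $Y$ of degree less than $q$ such that
\begin{equation}\label{yeq}
\Big|y(s)-Y(s)-\int_0^sS\phi(c)\Big|\leq2\delta\quad\text{for all }s\in[0,1].
\end{equation}
Since the window is good, $\int_0^1P\phi(y)\leq8\delta$. Hence there are sets $\Omega_1\subset[1/9,2/9]$ and $\Omega_2\subset[7/9,8/9]$, of measure at least $1/18$, on which $\phi(y)\leq144\delta<1$, and so $|y|\leq145\delta$. For $s\in\Omega_1$, the integral in \eqref{yeq} is zero. By \eqref{remez}, we get $|Y|\leq C\delta$ on $[0,1]$. Taking now $s\in\Omega_2$ in \eqref{yeq}, we find that
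\[
\int_0^1S\phi(c)\leq C\delta,\quad\text{and therefore}\quad|y|\leq C\delta\ \text{ on }[0,1].
\]
If $\delta$ is small enough, it follows that $|y|\leq1$ on $[0,1]$, and that $|c|\leq1$ on a set $\Omega_3\subset[4/9,5/9]$ of measure at least $1/18$.

On $[1/3,2/3]$ we have $P=0$, so $Q\leq3$ by Step 2. On this interval, $c$ therefore differs by at most $2$ from a primitive of $w^c$. This primitive is bounded by $3$ on $\Omega_3$, and \eqref{remez} yields $|w^c|\leq C$ on $[0,1]$.

{\it Step 4: conclusion.} In the original units, $|w^c|\leq C\tau_j^{q-1}$ on every good window. By Step 1, the good windows have total length at least $R^2\tau_j/4=|I_j|/24$. Thus \eqref{remez} gives $|w^c|\leq C\tau_j^{q-1}$ on the whole of $I_j$. By Steps 1 and 3, there are also times $t^-<t^+$ in $I_j$ such that $I_{j+1}\subset[t^-,t^+]$ and $|c(t^\pm)|\leq\tau_j^q$. By \eqref{pert},
\[
\int_{t^-}^{t^+}Q\leq2\tau_j^q+|I_j|\max_{I_j}|w^c|+2\delta\tau_j^q\leq CR^2\tau_j^q .
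\]
Since $Q\geq0$, the same equation gives $|c|\leq CR^2\tau_j^q$ on $[t^-,t^+]$. Hence
\[
\max_{I_{j+1}}|c|+\int_{I_{j+1}}Q\leq CR^2\tau_j^q=CR^{q+2}\tau_{j+1}^q,
\]
which proves \eqref{ind} for $j+1$, provided that $R\geq C/\delta$.
\end{proof}

From now on $R$ and $\theta$ are fixed, and $\rho=\theta/100$. We call a function $w\in W^{q-1,1}([0,1];\RR^2)$ {\it slow} if
\[
|w^{(i)}(0)|\leq\rho\quad\text{for }0\leq i\leq q-2,\qquad\|w^{(q-1)}\|_1\leq\rho .
\]
By Taylor's formula, a slow function satisfies $|w^{(i)}|\leq4\rho$ on $[0,1]$ for $i\leq q-2$.

\begin{lemma}\label{lem:slow}
Let $U\subset[1/2,1]$ be a closed interval of length $1/4$, let $J\geq3$, and let $w$ be slow. Let $z=(y,c)\colon U\to\RR^2$ be continuous and satisfy
\begin{equation}\label{pert2}
\Big|z(t)-z(t')-\int_{t'}^t\big[w(s)+G(s,z(s))+(0,\pi_J(s))\big]\dd s\Big|\leq\theta\tau_J^q
\end{equation}
for all $t,t'\in U$. Then $\max_U|c|>100\rho$.
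\end{lemma}

\begin{proof}
By the Hardy--Littlewood inequality, the uncentered maximal function of $|w^{(q-1)}|$ exceeds $\theta$ on a set of measure at most $2\rho/\theta=1/50$. Choose $t_0$ in the middle half of $U$ and outside this set. Since $R\geq48$, we have $I_3\subset U$. The Taylor polynomial $\bar w$ of $w$ of degree $q-2$ at $t_0$ satisfies, on $[0,1]$,
\[
|\bar w|\leq12\rho\leq\theta,\qquad|w(t)-\bar w(t)|\leq|t-t_0|^{q-2}\Big|\int_{t_0}^t|w^{(q-1)}|\Big|\leq\theta|t-t_0|^{q-1}.
\]
Thus \eqref{pert} holds with $\bar w$ in place of $w$, and Lemma~\ref{lem:key} applies.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fail} and~\ref{thm:info}}
Set $\kappa=\rho^2/2$ and $Z=\{x\in\RR^d\mid c\geq2\rho\}$. Let $g$ be a smooth function of $c$, with values in $[0,\kappa]$, such that $g=0$ for $c\leq\rho$ and $g=\kappa$ on $Z$. By \eqref{cost} and the Cauchy--Schwarz inequality, for continuous and for discrete paths alike,
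\begin{equation}\label{alt}
\begin{aligned}
&\text{a path that ends in $Z$ costs at least $\kappa$},\\
&\text{a path whose control has $L^1$ norm larger than $\rho$ costs at least $2\kappa$}.
\end{aligned}
\end{equation}
When the drift vanishes on $[0,1/2]$, system \eqref{chain} is linear and controllable on this interval. We can therefore fix $\rho_0\in(0,\rho/2]$ such that every $x$ with $|x|\leq\rho_0$ can be steered to the origin at time $1/2$ with $\int_0^{1/2}\langle\alpha,\alpha\rangle\leq\kappa/4$.

\begin{proof}[Proof of Theorem~\ref{thm:info}]
For the drift $G$, an agent who reaches the origin can stay there with zero control. Hence $v_G(0,x)\leq\kappa/4$.

We may assume that $D$ is nonempty. For $J\geq3$, set $l=\theta\tau_J/(4R^{q+1}\#D)$ and
\[
b(t)=\Big(0,\ \pi_J(t)\min\big\{(\operatorname{dist}(t,D)/l-1)_+,1\big\}\Big).
\]
Then $b$ vanishes near $D$ and $\|b-(0,\pi_J)\|_1\leq\theta\tau_J^q$. As $J\to\infty$, the Lipschitz constant of $b$ stays bounded and $\|b\|_\infty\to0$. Thus $b\to0$ in $C^{1-1/q}$.

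Let $(\gamma,\alpha)$ be admissible for $G+b$, with $|\gamma(0)|\leq\rho$ and $\|\alpha\|_1\leq\rho$. Then $w=\gamma_{q-1}$ is slow, and $z=\gamma_q=(y,c)$ satisfies \eqref{pert2} on $[1/2,3/4]$. Moreover, $\dot c\geq-4\rho$. If $c(1)<2\rho$, then $|c|\leq6\rho$ on $[0,1]$, which contradicts Lemma~\ref{lem:slow}. Hence $\gamma(1)\in Z$, and \eqref{alt} gives $v_{G+b}(0,x)\geq\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
We modify $G$ in such a way that the time discretization itself produces one of the perturbations $(0,\pi_J)$.

{\it Step 1: the drift.} For $i\geq1$, set
\[
J_i=(2q)^i,\qquad\sigma_i=\tau_{J_i},\qquad K_i=\sigma_{i+1}^{-2(q+1)}.
\]
Thus $\sigma_{i+1}=\sigma_i^{2q}$ and $K_{i+1}=K_i^{2q}$. Let $D_i$ be the set of fractions in $[0,1]$ with denominator at most $K_i$. It has at most $K_i^2$ elements. Let $U_i=[1/2,3/4]$ for even $i$ and $U_i=[3/4,1]$ for odd $i$, and define
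\[
\psi_i(t)=\mathbf 1_{U_i}(t)\,\pi_{J_i}(t)\,\big(1-K_i^3\operatorname{dist}(t,D_i)\big)_+ .
\]
The functions $\pi_j$ vanish at the multiples of $1/4$ and have a common Lipschitz constant. Hence $\psi_i$ is $CK_i^3$-Lipschitz, has total variation at most $CK_i^2$, and satisfies
\[
0\leq\psi_i\leq C\sigma_i,\qquad\|\psi_i\|_1\leq C/K_i .
\]
Set $\psi=\sum_{i\geq i_0}\psi_i$ and $\zeta(t)=\int_0^t\psi$, where $i_0$ is so large that $\zeta(1)\leq\rho$. Since $K_i$ is a fixed power of $1/\sigma_i$, interpolation between the uniform and the Lipschitz bounds shows that $\psi$ is H\"older continuous. We define
\[
F(t,y,c)=G(t,y,c-\zeta(t))+(0,\psi(t)).
\]
This drift is bounded, H\"older continuous, and divergence-free. It vanishes for $t\leq1/2$ and has modulus $C\min\{s^{1-1/q},1\}$. We adjust the modulus in Step 5.

An agent who is at the origin at time $1/2$ can continue with zero control along $\gamma_1=\dots=\gamma_{q-1}=0$, $\gamma_q=(0,\zeta)$. The terminal cost is then zero. Hence $v(0,x)\leq\kappa/4+\sup f\leq\kappa/2$ for $|x|\leq\rho_0$. By \eqref{alt}, optimal trajectories from these points do not end in $Z$. This proves the assertions about the continuous problem.

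{\it Step 2: the quadrature error.} Let $N$ be large and let $i$ be such that $K_{i-1}<N\leq K_i$. Then $N^{-1/2}\leq K_{i-1}^{-1/2}=\sigma_i^{q+1}$. We claim that
\begin{equation}\label{alias}
\int_{U_i}\big|\psi(\ul t)-\psi(t)-\pi_{J_i}(t)\big|\dd t\leq C\sigma_i^{q+1}.
\end{equation}
By the bound on their total variation, the terms $\psi_l$ with $l\leq i-2$ contribute at most $CK_{i-2}^2/N\leq CK_{i-1}^{-1/2}$. The terms with $l>i$ contribute at most $C\sigma_{i+1}\leq C\sigma_i^{q+1}$. It remains to consider $l\in\{i-1,i\}$. For all $t\in U_i$ outside a set of measure at most $1/N$, we have $\ul t\in U_i$. For these $t$, since $\ul t\in D_i$,
\[
\psi_{i-1}(\ul t)=\psi_{i-1}(t)=0,\qquad\psi_i(\ul t)=\pi_{J_i}(\ul t)=\pi_{J_i}(t)+O(1/N).
\]
Finally, $\|\psi_i\|_1\leq C/N$. This proves \eqref{alias}.

{\it Step 3: quiet paths with a small control end in $Z$.} Let $(X,a)$ be a quiet path from $(0,x)$, with $|x|\leq\rho$ and $\|a\|_1\leq\rho$. In this step, $X_1,\dots,X_q$ denote the blocks of $X$, and the constants do not depend on the path. Define a slow function $w$ by $w^{(q-1)}=a$ and $w^{(q-1-l)}(0)=x_l$ for $1\leq l<q$. Then $X_1=w^{(q-2)}$, and this function has total variation at most $2\rho$. By induction on $l$, \eqref{quiet} gives
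\[
\int_0^1\big|X_l(\ul t)-w^{(q-1-l)}(t)\big|\dd t\leq CN^{-1/2}\quad\text{for }1\leq l<q .
\]
Since $X_{q-1}$, $F$, $\psi$, and $h$ are bounded, the curve $z=X_q-(0,\zeta)$ is $C$-Lipschitz. As $1-1/q\geq1/2$, it follows that $|G(\ul t,z(\ul t))-G(t,z(t))|\leq CN^{-1/2}$. Hence, for $t,t'\in U_i$, \eqref{quiet} and \eqref{alias} yield
\begin{align*}
z(t)-z(t')&=\int_{t'}^t\big[X_{q-1}(\ul s)+G(\ul s,z(\ul s))+(0,\psi(\ul s)-\psi(s))\big]\dd s+O(N^{-1/2})\\
&=\int_{t'}^t\big[w(s)+G(s,z(s))+(0,\pi_{J_i}(s))\big]\dd s+O(\sigma_i^{q+1}).
\end{align*}
For large $N$, the last error is at most $\theta\sigma_i^q$, so that \eqref{pert2} holds with $J=J_i$.

Let $c$ be the second coordinate of $X_q$. Lemma~\ref{lem:slow} shows that $\max|c-\zeta|>100\rho$. On the other hand, the second component of $F$ is nonnegative, so for large $N$ we have $c(t)\geq c(t')-5\rho$ whenever $t'\leq t$. If $c(1)<2\rho$, this gives $|c-\zeta|\leq8\rho$ on $[0,1]$, a contradiction. Thus $X(1)\in Z$.

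{\it Step 4: the discrete equilibria.} Start the optimal chain at a node $x$ with $|x|\leq\rho$. For large $n$, this includes every node in the support of $M^n(0)$. By Step 3 and \eqref{alt}, a quiet path costs at least $\kappa$, and at least $2\kappa$ if it does not end in $Z$. All costs are nonnegative, so \eqref{dp} and \eqref{kolm} give, uniformly in $x$,
\[
V_0^n(x)\geq\kappa+\kappa\,\PP(X(1)\notin Z)-o(1).
\]
This completes the proof of (i). A policy with $|a_k|\leq Ch_n$ shows that $V_0^n(x)\leq5\kappa/4+o(1)$. Hence $\PP(X(1)\notin Z)\leq1/4+o(1)$, which completes the proof of (ii). Since $Z$ is closed, every accumulation point $\xi$ of $(\xi^n)$ satisfies $e_1\sharp\xi(Z)\geq3/4$, and so it is not an equilibrium.

{\it Step 5: the prescribed modulus.} Let $\lambda\in(0,1)$. Multiply the states, the controls, $\Delta x$, and $\widehat C$ by $\lambda$, and multiply the costs and $\eps$ by $\lambda^2$. This preserves the form of the problem, the scheme, and the class of admissible sequences. The drift becomes $\lambda F(t,\cdot/\lambda)$, which has modulus $C\lambda^{1/q}\min\{s^{1-1/q},1\}$. Since $\omega$ is nondecreasing and violates \eqref{crit}, this is at most $\omega(s)$ for all $s$ when $\lambda$ is small enough.
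\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We first pass to a subsequence along which the costs tend to their lower limit. By \eqref{gron}, $(X^n)$ is bounded in $W^{1,p}$. Along a further subsequence, $X^n\to\gamma$ uniformly and $a^n\to\alpha$ weakly in $L^p$. Passing to the limit in \eqref{quiet}, we see that $(\gamma,\alpha)$ is admissible from $(t,x)$. The terminal costs converge by {\bf(H2)}.

For $L>0$, set
\[
\ell_L(s,a,x',\mu)=\min_{a'\in\RR^r}\{\ell(s,a',x',\mu)+L|a-a'|\}.
\]
This function is convex and $L$-Lipschitz in $a$, is bounded from below by $-C_\ell$, and increases to $\ell$ as $L\to\infty$. Comparing with $a'=0$, we find that every minimizer satisfies $\ul\ell\,|a'|^p\leq2C_\ell+L|a'|$, and thus lies in a ball that depends only on $L$. Hence, on compact sets, $\ell_L$ is uniformly continuous in $(s,x',\mu)$, uniformly with respect to $a\in\RR^r$. It follows that
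\begin{align*}
\liminf_n\int_0^T\ell(\ul s,a^n(s),X^n(\ul s),M^n(\ul s))\dd s&\geq\liminf_n\int_0^T\ell_L(s,a^n(s),\gamma(s),m(s))\dd s\\
&\geq\int_0^T\ell_L(s,\alpha(s),\gamma(s),m(s))\dd s,
\end{align*}
because a convex continuous functional on $L^p$ is weakly lower semicontinuous. We let $L\to\infty$ by monotone convergence. Finally, we subtract the integrals over $[0,t^n]$. Since $a^n=0$ and $X^n=x^n$ there, they converge to the corresponding integral over $[0,t]$.
\end{proof}

\end{document}
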